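# Approximation Schemes for Probabilistic Knowledge Bases: Layered Hierarchies and Frugal Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Taxonomies merged from noisy sources have multiple inheritance and cycles. The tractable probabilistic knowledge bases (TPKBs) of Niepert and Domingos exclude both from their hierarchies. We extend TPKBs with independent subclass and subrelation assertions that may form arbitrary cycles inside a stratum, while mutually exclusive choices remain stratified. We prove that every fixed union of conjunctive queries has a fully polynomial randomized approximation scheme (FPRAS) over these knowledge bases. A special case is directed network reliability for any fixed number of prescribed source–target pairs.

The result follows from a general theorem. Label the arcs of a directed graph with independent random facts, allowing a fact to label many arcs. Suppose that whenever some source–sink path has only true labels, some such path repeats no label. Then the probability that such a path exists has an FPRAS. The hypothesis says exactly that shortest paths in the graph compute cheapest witnesses under all nonnegative costs. When a general $(\min,+)$ circuit computes the cheapest witnesses, we obtain a quasi-polynomial scheme. Unless $\mathrm{NP}=\mathrm{RP}$, neither the condition on labels nor the stratification of exclusive choices can be dropped.

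## Introduction

A knowledge base assembled by information extraction is uncertain about its schema as well as its facts. Niepert and Domingos (2014) addressed this with TPKBs, in which the class and relation hierarchies are themselves random. Each class draws one parent from an earlier stratum, so the hierarchy is a tree in every possible world. They list ten families of queries as tractable, and they ask for more expressive variants and for knowledge bases that combine several extraction projects.

Combining projects quickly leads beyond trees. Two sources may give a class different parents, and both may be right. They may also order two classes in opposite ways, which is how equivalence is expressed. Once such assertions are admitted as independent events, the probability of a single subclass atom is a network reliability, and computing it exactly is #P-hard (Valiant 1979).

We show that approximate inference remains tractable for the entire query language. The reason is not specific to hierarchies. Whenever a shortest-path computation finds the cheapest explanation of a monotone event for all nonnegative costs, the same graph can be used to approximate the probability of the event. This holds even when the explanations are exponentially many, overlap, and use the same facts in different orders.

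## Problem Statement and Contributions

An *FPRAS* for a probability $q$ is a randomized algorithm that, given $\varepsilon\in(0,1)$, returns a number in $[(1-\varepsilon)q,(1+\varepsilon)q]$ with probability at least $3/4$. Its running time is polynomial in the input size and $1/\varepsilon$. Relative error matters because query probabilities can be exponentially small and conditioning divides one by another.

For a fixed nonrecursive union of conjunctive queries (UCQ) over independent facts, an FPRAS follows from DNF counting (Karp, Luby, and Madras 1989). Inheritance is recursive, so that argument does not apply. Consider the query

$$\mathtt{sub_c}(\mathtt{Film},\mathtt{Movie})\wedge\mathtt{sub_c}(\mathtt{Movie},\mathtt{Film}),$$

which asks whether two classes are equivalent. The two chains of assertions may share arbitrarily many links and visit them in opposite orders. The probability of the query can therefore exceed the product of the probabilities of its atoms by an exponential factor. We know of no earlier FPRAS even for this query.

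Our contributions are

- an FPRAS for every event given by a *frugal proof graph*, which is the condition on labels described in the abstract (Theorem 1);
- an FPRAS for every fixed UCQ over *layered* knowledge bases, which include both TPKBs and arbitrary hierarchies of independent assertions (Theorem 2);
- an FPRAS over tuple-independent databases for every fixed homomorphism-closed monadic second-order query whose minimal models have bounded pathwidth (Corollary 3);
- a quasi-polynomial scheme for events whose cheapest witnesses are computed by a given $(\min,+)$ circuit (Corollary 4);
- hardness results for the two main hypotheses (Theorem 5).

The polynomials have high degree, and we make no claim of practical efficiency.

## Related Work

Exact query evaluation on tuple-independent databases is classified for UCQs (Dalvi and Suciu 2012). On binary signatures it is #P-hard for every homomorphism-closed query that is not equivalent to a UCQ (Amarilli and Ceylan 2022). Amarilli et al. (2025) study approximation and show that some regular path queries are conditionally inapproximable.

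The closest work is the FPRAS for two-terminal reliability of Feng, Fu, and Guo (2026), which followed the acyclic case (Feng and Guo 2024; Amarilli et al. 2025). Their directed problem is the case of Theorem 1 in which each fact labels one arc. Their fast algorithm uses the fact that a graph search leaves the arcs it has not examined independent of its past. This fails when labels are shared. Chen and Liu (2026) count common bases of two matroids and deduce an FPRAS for the existence of vertex-disjoint paths between two terminal sets. In our queries the pairing is prescribed and the paths may overlap.

FPRASes are also known for counting the words accepted by an automaton (Arenas et al. 2021), and the models of nondeterministic read-once branching programs and decomposable circuits (Meel and de Colnet 2025; 2026). In those models no derivation reads a variable twice. We require only that each accepted world have one such derivation. This is the branching-program form of the read-1 condition of Jukna (2022), who proved that read-1 circuits are equivalent to $(\min,+)$ circuits.

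The optimization counterpart of our queries is the directed Steiner network problem, which is polynomial for a fixed number of pairs (Feldman and Ruhl 2006). We use a structure theorem of Feldmann and Marx (2023) for its minimal solutions.

Several of our tools are borrowed. Reweighting the parts of a Markov chain by their inverse masses comes from Jerrum, Sinclair, and Vigoda (2004), and the first version of Feng, Fu, and Guo (2026) used annealed Markov chains in that spirit. Flow bounds on Dirichlet forms are standard (Sinclair 1992), as is coordinate-by-coordinate coupling with a product measure (Liggett, Schonmann, and Stacey 1997). The new ingredients are the flow obtained by splicing two such couplings along a cheapest path, and a way of tuning the weights that does not need the chain to mix.

## A Layered Probabilistic Knowledge Base

We keep the vocabulary of TPKBs and enlarge the set of possible worlds.

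### Syntax

A probabilistic knowledge base (PKB) has finite sets of objects, classes, relations, and attributes, and each attribute has finitely many values. We regard a possible world as a directed graph. Its *vertices* are the classes, relations, objects, and ordered pairs of objects. For each attribute $\mathtt A$ of an entity or pair $x$, there is also a vertex $(x,\mathtt A)$, and a vertex $(x,\mathtt A,\mathtt V)$ for each value $\mathtt V$.

The edges, called *links*, are the direct assertions. A link goes from a class to another class, from a relation to another relation, from an object to a class, from a pair to a relation, or from $(x,\mathtt A)$ to $(x,\mathtt A,\mathtt V)$. Table 1 defines the eight query predicates. Ill-typed atoms are false.

| Atom | True when there is a nonempty path |
|---|---|
| $\mathtt{sub_c}(x,y)$, $\mathtt{sub_r}(x,y)$ | from $x$ to $y$ |
| $\mathtt{ins_c}(x,\mathtt C)$ | from $x$ to $\mathtt C$ |
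| $\mathtt{ins_r}(x,y,\mathtt R)$ | from $(x,y)$ to $\mathtt R$ |
| $\mathtt{attr}(x,\mathtt V,\mathtt A)$, in its four variants | from $(x,\mathtt A)$ to $(x,\mathtt A,\mathtt V)$ |

Table 1: Query atoms as reachability statements.

### Semantics

A *layered PKB* $\mathcal K$ assigns an integer layer $\ell(v)$ to each vertex. A world is the union of the links produced by the following mutually independent experiments. All probabilities are rational.

1. **Choices.** Each vertex $v$ has an explicit list of *options*, with probabilities $P(v,S)$ that sum to one. An option $S$ is a possibly empty set of vertices in layers strictly below $\ell(v)$. The vertex draws one option and is linked to all its members.
2. **Free links.** The PKB lists links $(u,v)$ with $\ell(v)\le\ell(u)$. Each is present with its own probability.

A TPKB is a layered PKB without free links. The layers of its classes and relations are their strata, and objects and pairs lie above them. Classes and relations other than the roots choose singletons, as do attribute vertices. Objects and pairs choose sets.

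At the other extreme, put all classes in one layer and use free links only. The class hierarchy is then an arbitrary directed graph with independent edges.

## Probabilistic Reasoning

Queries are built from the atoms of Table 1 and equalities, using $\wedge$, $\vee$, and $\exists$. We write $|Q|$ for the length of $Q$. After an answer tuple has been substituted for the free variables, $P(Q)$ is the probability that the world satisfies $Q$.

We compile queries into the following representation. There are $n$ *facts*, and fact $i$ is true independently with rational probability $p_i$. Let $\mu$ be the distribution of the set $\omega\subseteq[n]$ of true facts.

A *proof graph* is a directed multigraph with a source $s$ and a sink $t$, in which each arc is either unlabeled or labeled by one fact. Cycles are allowed, and a fact may label any number of arcs. A path is *open* in $\omega$ if all its labels belong to $\omega$. The graph *accepts* $\omega$ if some $s$–$t$ path is open.

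**Definition.** A proof graph is *frugal* if every accepted $\omega$ has an open $s$–$t$ path on which no label occurs twice.

Frugality has an algorithmic meaning. Give each fact a nonnegative cost, and charge a path for every occurrence of a label. The graph is frugal if and only if, for all such costs, the length of a shortest $s$–$t$ path equals the minimum cost of an accepted set (Lemma 6).

**Theorem 1.** *There is an FPRAS for the probability that a frugal proof graph accepts. Its running time is polynomial in the size of the graph, the encoding length of the probabilities, and $1/\varepsilon$.*

Two-terminal reliability is a special case, for directed and undirected graphs, because a simple path uses no edge twice. The application to knowledge bases needs labels that are shared much more widely.

**Theorem 2.** *For every fixed UCQ $Q$, there is an FPRAS for $P(Q)$ over layered PKBs. It runs in time $2^{O(|Q|^2)}|\mathcal K|^{O(|Q|)}\varepsilon^{-O(1)}$.*

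*In particular, for every fixed $d$, there is an FPRAS for the probability that a directed graph with independent edges contains a path from $s_j$ to $t_j$ for each of $d$ given pairs $(s_j,t_j)$.*

Conditional probabilities $P(Q\mid Q')$ for fixed UCQs with $P(Q')>0$ are obtained as ratios. We may also condition on the outcomes of any number of choices and free links, since the result is again a layered PKB.

We now describe the algorithm of Theorem 1. First delete arcs whose label has probability 0, erase labels of probability 1, and discard those facts. Then delete the nodes that cannot reach $t$. These operations preserve frugality. The answer is 0 if $s$ is deleted and 1 if $s=t$.

Otherwise, let $V$ be the remaining node set, with $\nu$ nodes and $m$ arcs. Define

$$E_v=\{z\subseteq[n]:\text{some } v\text{–}t \text{ path is open in } z\},\qquad q_v=\mu(E_v),\qquad q=q_s.$$

Given positive weights $w_v$ with $w_t=1$, a *state* is a pair $(v,z)$ with $z\in E_v$. Its mass is $\pi(v,z)=w_v\mu(z)$. Two states are *adjacent* if their sets differ in at most one fact. Their nodes may be arbitrary.

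A *step* from $x=(v,z)$ chooses $v'\in V$ and $i\in\{0,\dots,n\}$ uniformly. It proposes $y=(v',z')$, where $z'$ is $z$ with fact $i$ flipped, or $z'=z$ if $i=0$. If $y$ is a state, the chain moves there with probability $\min(1,\pi(y)/\pi(x))$. In all other cases it stays at $x$.

A *trial* starts at $(t,z)$ with $z\sim\mu$ and repeats the following. With probability $\kappa$ it stops, and otherwise it makes a step. If the resulting state has node $t$, it stops. If not, it records a visit to that state.

Let $b\ge 0$ be the least integer with $2^b\prod_i p_i\ge1$, and put

$$D=\nu(n+1),\qquad \Lambda=m(n+1),\qquad \kappa=\frac{\varepsilon^2}{64\,\nu D^2\Lambda},\qquad T=\left\lceil\frac{64\,\nu(\nu b+1)}{\kappa^2\varepsilon^2}\right\rceil .$$

**Algorithm 1.**

1. Set $w_v=2^b$ for all $v\ne t$.
2. Run $T$ independent trials. For each $v\neq t$, let $A_v$ be the average number of recorded visits to states with node $v$.
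3. If $A_v>3$ for some $v$, halve one such $w_v$ and return to step 2. Otherwise output $A_s/w_s$.

The proofs are in the appendix. The main task is to route a random accepted world to node $t$ without overloading any state. We follow the cheapest open path of the world and forget its facts one at a time. Knowing that a prefix is cheapest gives only negative information about the remaining facts. That information can be erased by adding true facts, which leaves the rest of the path open.

Frugality is assumed only for the pair $(s,t)$. The other probabilities $q_v$ may be hard to approximate, and the algorithm needs only lower bounds on them.

## Modeling and Limitations

Theorem 1 also applies to recursive queries outside the PKB language. A *minimal model* of a Boolean query is a database that satisfies it while no proper subset of its facts does. Pathwidth refers to the graph that joins elements occurring in a common fact.

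**Corollary 3.** *Fix a Boolean query over a finite relational signature. Suppose that it is definable in monadic second-order logic, that it is closed under homomorphisms, and that its minimal models have bounded pathwidth. Then its probability has an FPRAS over arbitrary tuple-independent databases.*

Dynamic programs that add the values of two subproblems are more general than shortest-path computations. For them our bound is quasi-polynomial.

**Corollary 4.** *Let $\mathcal F$ be a family of subsets of $[n]$, with $n\ge2$. Suppose we are given a constant-free circuit of size $\sigma$, with binary $\min$ and $+$ gates, that computes $\min_{S\in\mathcal F}\sum_{i\in S}c_i$ for all nonnegative $c$. Then the probability that $\omega\sim\mu$ contains a member of $\mathcal F$ has a randomized approximation scheme. Its running time is $\sigma^{O(\log n)}$ times a polynomial in the input length and $1/\varepsilon$.*

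The main hypotheses cannot simply be removed.

**Theorem 5.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS for either of the following:*

*(a) the acceptance probability of proof graphs, not assumed frugal, in which each fact labels at most two arcs;*

*(b) the probability of $\mathtt{sub_c}(\mathtt A,\mathtt B)\wedge\mathtt{sub_c}(\mathtt C,\mathtt D)$, if options may contain vertices of the chooser's own layer.*

Negation is a further boundary. The probability of one negated subclass atom is #BIS-hard to approximate, even when the free links are acyclic (Feng and Guo 2024).

## Future Work

We have not been able to improve Corollary 4 to polynomial time. Our proof keeps all pending subproblems in a single node of the proof graph, and there can be logarithmically many of them. Other directions are lower-degree algorithms for Theorem 2 and learning layered PKBs from inferred rather than direct assertions.

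## Appendix

We identify sets of facts with their indicator vectors. For a vector $z$, the expressions $\mu(z_{\le k})$ and $\mu(z_{>k})$ denote the product probabilities of the indicated coordinates. Paths are simple, and $L(\beta)$ is the set of labels on a path $\beta$. To verify frugality it suffices to exhibit a walk without repeated labels, since its cycles can be removed.

### Cheapest Paths

**Lemma 6.** *A proof graph is frugal if and only if, for all nonnegative costs on facts, the shortest $s$–$t$ path length equals the minimum cost of an accepted set.*

*Proof.* The label set of an $s$–$t$ path is accepted and costs at most the length of the path. In a frugal graph, every accepted set has an open path of length at most its cost. This proves one direction.

Conversely, let $\omega'$ be a minimal accepted subset of an accepted set $\omega$. Assign cost 1 to the facts in $\omega'$ and cost $n+1$ to the others. A shortest path then has length $|\omega'|\le n$, so its labels lie in $\omega'$. By minimality it uses all of them, and hence each exactly once. ∎

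Until the end of the proof of Theorem 1, fix a frugal proof graph that has been preprocessed as above. In particular, $0<p_i<1$ for every fact.

Number the arcs $1,\dots,m$. Give arc $j$ the price $2^j$, plus $2^{m+1}$ if it is labeled. Distinct paths with the same ends have distinct prices, and a path with fewer labeled arcs is cheaper. For a path $\beta$ from $s$ to $u$, let

$$H_\beta=\{\omega:\beta\text{ is the cheapest open } s\text{–}u\text{ path}\}.$$

Let $r_u$ be the probability that some $s$–$u$ path is open.

**Lemma 7.**

*(a) If $\beta a$ is a path with last arc $a$, then $H_{\beta a}\subseteq H_\beta$.*

*(b) If $\omega\in H_\beta$ and $i\notin L(\beta)$, then $\omega\setminus\{i\}\in H_\beta$.*

*(c) The sum of $\mu(H_\beta)$ over all $s$–$u$ paths $\beta$ is $r_u$, and $r_u\le q/q_u$.*

*(d) The cheapest open $s$–$t$ path of an accepted set repeats no label.*

*Proof.* (a) A cheaper open replacement for $\beta$, followed by $a$, would be an open walk cheaper than $\beta a$. Removing its cycles would give a cheaper open path.

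(b) Removing $i$ leaves $\beta$ open and opens no new path.

(c) The events $H_\beta$ partition the event that $s$ reaches $u$. That event and $E_u$ are increasing, and together they imply acceptance. Increasing events are positively correlated under a product measure (Harris 1960), so $r_uq_u\le q$.

(d) Let $\alpha$ be this path. Frugality, applied to the set $L(\alpha)$, gives an open $s$–$t$ path with at most $|L(\alpha)|$ labeled arcs. Since $\alpha$ is cheapest, it also has at most $|L(\alpha)|$ labeled arcs. ∎

### Forgetting a Prefix

Let $\omega\sim\mu$, and let $U_1,\dots,U_n$ be uniform on $[0,1]$, all independent. Let $\mathcal G_k$ be the $\sigma$-field generated by $\omega_{\le k}$ and $U_{\le k}$.

Fix a path $\beta$ from $s$ with $\mu(H_\beta)>0$. For $i\notin L(\beta)$ and $y\in\{0,1\}^{i-1}$, put

$$\theta^\beta_i(y)=\Pr[\omega_i=1\mid H_\beta,\ \omega_{<i}=y],$$

with value 0 if the condition has probability zero. By Lemma 7(b),

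$$\Pr[H_\beta\mid\omega_{<i}=y,\ \omega_i=1]\le\Pr[H_\beta\mid\omega_{<i}=y,\ \omega_i=0].$$

Bayes' rule therefore gives $\theta^\beta_i(y)\le p_i$. Writing $\theta_i=\theta_i^\beta(\omega_{<i})$, define a random set $\xi^\beta$ on the whole probability space by

$$\xi^\beta_i=\begin{cases}\mathbf 1[U_i<p_i] & \text{if } i\in L(\beta),\\[4pt] \max\left(\omega_i,\ \mathbf 1\left[U_i<\dfrac{p_i-\theta_i}{1-\theta_i}\right]\right)&\text{if } i\notin L(\beta).\end{cases}$$

The coordinate $\xi^\beta_i$ is $\mathcal G_i$-measurable, and

$$\xi^\beta\supseteq\omega\setminus L(\beta).\tag{1}$$

For the empty path, $H_\beta$ is the whole space and $\theta_i=p_i$, so $\xi^\beta=\omega$.

In both cases of the definition, $\Pr[\xi_i^\beta=1\mid H_\beta,\mathcal G_{i-1}]=p_i$. Conditioning successively on $\mathcal G_{n-1},\dots,\mathcal G_k$ gives, for every event $B\in\mathcal G_k$ and every $z$,

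$$\Pr[H_\beta,\ B,\ \xi^\beta_{>k}=z_{>k}]=\Pr[H_\beta,\ B]\ \mu(z_{>k}).\tag{2}$$

In particular, conditional on $H_\beta$, the set $\xi^\beta$ has distribution $\mu$.

Next we interpolate between consecutive prefixes. Let $\beta a$ be a path from $s$ that repeats no label and satisfies $\mu(H_{\beta a})>0$. For $0\le k\le n$, define

$$\zeta^{\beta,a,k}=\big(\xi^\beta_{\le k},\ \xi^{\beta a}_{>k}\big)\cup L(a).$$

By (1), applied to both $\beta$ and $\beta a$,

$$\zeta^{\beta,a,k}\supseteq\omega\setminus L(\beta).\tag{3}$$

**Lemma 8.** *For every $z$ and $k$, we have $\Pr[H_{\beta a},\ \zeta^{\beta,a,k}=z]\le\mu(H_\beta)\,\mu(z)$.*

*Proof.* Let $B=\{\xi^\beta_{\le k}=z_{\le k}\}$, which belongs to $\mathcal G_k$. If $a$ has a label $e$, then $e\notin L(\beta)$, and $e\in\omega$ on $H_{\beta a}$. So by (1) and Lemma 7(a),

$$H_{\beta a}\subseteq H_\beta\cap\{\xi^\beta_e=1\}.\tag{4}$$

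Suppose first that $a$ is unlabeled or that $e\le k$. On $H_{\beta a}$, the union with $L(a)$ then changes nothing. Using (2) for $\beta a$, then Lemma 7(a), and then the conditional distribution of $\xi^\beta$, the probability in question equals

$$\Pr[H_{\beta a},B]\,\mu(z_{>k})\le\Pr[H_\beta,B]\,\mu(z_{>k})=\mu(H_\beta)\,\mu(z).$$

Now suppose that $e>k$. The probability is zero unless $z_e=1$. In that case $\xi^{\beta a}_e$ is unconstrained, and (2) shows that the probability equals

$$\Pr[H_{\beta a},B]\,\mu(z_{>k})/p_e.$$

By (4),

$$\Pr[H_{\beta a},B]\le\Pr[H_\beta,\ B,\ \xi^\beta_e=1]=\mu(H_\beta)\,\mu(z_{\le k})\,p_e.$$

The factors $p_e$ cancel, and the bound follows. ∎

**Lemma 9.** *Suppose that $w_vq_v\ge1$ for all $v$. There is a random sequence of states $Y_0,Y_1,\dots$ with at most $D$ transitions, in which consecutive states are equal or adjacent, such that:*

*(a) $Y_0=(s,\omega)$ with $\omega\sim\mu(\cdot\mid E_s)$, and the last state has node $t$;*

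*(b) the expected number of occurrences of any state $x$ is at most $\Lambda\pi(x)$.*

*Proof.* Condition on $\omega\in E_s$. Let $a_1\cdots a_l$ be the cheapest open $s$–$t$ path, with nodes $s=v_0,\dots,v_l=t$, and let $\beta_j=a_1\cdots a_j$. By Lemma 7, the path repeats no label and $\omega\in H_{\beta_j}$ for every $j$.

For $j=1,\dots,l$, list the pairs

$$\big(v_{j-1},\ \zeta^{\beta_{j-1},a_j,k}\big),\qquad k=n,n-1,\dots,0,$$

and finish with $(t,\xi^{\beta_l})$.

These pairs are states. Indeed, the labels of $a_j\cdots a_l$ lie in $\omega\setminus L(\beta_{j-1})$, so this suffix is open in $\zeta^{\beta_{j-1},a_j,k}$ by (3).

Within the $j$th group, consecutive sets differ in at most one coordinate. The group starts with the set $\xi^{\beta_{j-1}}$, by (4), and ends with $\xi^{\beta_j}\cup L(a_j)$. Its last state is therefore adjacent to the next state, $(v_j,\xi^{\beta_j})$. The first state of the sequence is $(s,\omega)$, and there are $l(n+1)\le D$ transitions.

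For (b), fix an arc $a$ leaving a node $u\ne t$, an index $k$, and a set $z$. Sum Lemma 8 over the possible prefixes $\beta$ ending at $u$, and divide by $q$ to account for the conditioning. By Lemma 7(c), the probability that the sequence contains $(u,z)$ at the position given by $a$ and $k$ is at most

$$\frac{r_u\,\mu(z)}{q}\le\frac{\mu(z)}{q_u}\le\pi(u,z).$$

There are at most $\Lambda$ pairs $(a,k)$. A state $(t,z)$ occurs only at the end, and by (2) it does so with probability $\mu(z)=\pi(t,z)$. ∎

### Analysis of the Trials

Let $M_v$ be the expected number of recorded visits to states with node $v$ in one trial.

**Lemma 10.** *For any positive weights with $w_t=1$, we have $M_v\le w_vq_v$ for all $v\ne t$. If also $w_vq_v\ge1$ for all $v$, then*

$$\left(1-\frac{M_s}{w_sq}\right)^2\le4\kappa D^2\Lambda\sum_{v\ne t}M_v.$$

*Proof.* Let $\mathsf P$ be the transition matrix of a step. For distinct adjacent states,

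$$\pi(x)\mathsf P(x,y)=\min(\pi(x),\pi(y))/D.$$

Thus $\mathsf P$ is reversible with respect to $\pi$.

Let $\mathcal H$ be the set of states with node $t$, and let $\tau\ge0$ be the time at which the chain first hits $\mathcal H$. Put $\gamma=1-\kappa\ge1/2$ and $h(x)=\mathbb E_x[\gamma^\tau]$, with $\gamma^\infty=0$. Then $0\le h\le1$. Moreover, $h=1$ on $\mathcal H$, and $h=\gamma\,\mathsf Ph$ outside $\mathcal H$.

A trial starts from the restriction of $\pi$ to $\mathcal H$, which is a probability distribution. The expected number of visits it records at a state $x\notin\mathcal H$ is

$$\sum_{j\ge1}\gamma^j\sum_{\substack{x_0\in\mathcal H,\ x_j=x\\ x_1,\dots,x_{j-1}\notin\mathcal H}}\pi(x_0)\prod_{i=1}^{j}\mathsf P(x_{i-1},x_i)=\pi(x)\sum_{j\ge1}\gamma^j\Pr\nolimits_x[\tau=j]=\pi(x)h(x),$$

where the first equality reverses each trajectory. Hence

$$M_v=w_v\sum_{z\in E_v}\mu(z)h(v,z)\le w_vq_v.\tag{5}$$

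Consider the energy

$$\mathcal E=\frac12\sum_{x,y}\pi(x)\mathsf P(x,y)\big(h(x)-h(y)\big)^2=\langle h,h-\mathsf Ph\rangle_\pi.$$

Since $\langle1,h-\mathsf Ph\rangle_\pi=0$, we obtain

$$\mathcal E=\langle h-1,\,h-\mathsf Ph\rangle_\pi=\frac\kappa\gamma\sum_{x\notin\mathcal H}\pi(x)h(x)\big(1-h(x)\big)\le2\kappa\sum_{v\ne t}M_v.\tag{6}$$

Now take the sequence of Lemma 9. By (5), $\mathbb E[h(Y_0)]=M_s/(w_sq)$. The function $h$ equals 1 at the last state, so its increments along the sequence sum to $1-h(Y_0)$.

Every transition from $x$ to $y$ uses an occurrence of $x$ and an occurrence of $y$. The expected number of such transitions is therefore at most $\Lambda\min(\pi(x),\pi(y))$. Cauchy–Schwarz now gives

$$\big(\mathbb E[1-h(Y_0)]\big)^2\le D\ \mathbb E\sum_j\big(h(Y_{j+1})-h(Y_j)\big)^2\le D\Lambda\cdot2D\,\mathcal E.$$

Substituting (6) completes the proof. ∎

**Proof of Theorem 1.** Call one execution of step 2 a round, and allow at most $\nu b+1$ rounds.

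The number of steps in a trial is dominated by a geometric variable with mean at most $1/\kappa$ and second moment at most $2/\kappa^2$. Whatever the current weights are, Chebyshev's inequality gives

$$\Pr\big[|A_v-M_v|>\varepsilon/2\big]\le\frac{8}{\kappa^2\varepsilon^2T}\le\frac1{8\nu(\nu b+1)}.$$

So with probability at least $7/8$, all estimates in all rounds have error at most $\varepsilon/2$. Assume that this happens.

Initially $w_vq_v\ge1$, because $q_v\ge\prod_ip_i$. A weight is halved only when $A_v>3$, and then $w_vq_v\ge M_v>2$ by Lemma 10. Thus $w_vq_v\ge1$ throughout. In particular $w_v\ge1$, so each weight is halved at most $b$ times and the algorithm stops within the allowed rounds.

In the last round every $M_v$ is at most 4. Lemma 10 and the choice of $\kappa$ give

$$(1-\varepsilon/2)\,w_sq\le M_s\le w_sq.$$

Also $|A_s-M_s|\le\varepsilon/2\le(\varepsilon/2)\,w_sq$. Hence $A_s/w_s$ lies in $[(1-\varepsilon)q,(1+\varepsilon)q]$.

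Each step needs one reachability test and arithmetic on numbers of polynomial length. The expected total number of steps is at most $(\nu b+1)T/\kappa$. Aborting after 16 times that many steps adds at most $1/16$ to the failure probability. Simulating the rational coins with polynomially many fair bits adds at most another $1/16$. ∎

### Compiling Queries

A *demand* is an ordered pair of distinct vertices. A set of links *meets* a demand if it contains a path from the first vertex to the second. We use the following published result.

**Cutwidth theorem** (Feldmann and Marx 2023, Theorem 1.3 of the arXiv version). *Let $J$ be an inclusion-minimal set of directed edges that meets $d$ given demands. Its vertices can be linearly ordered so that, for every initial segment, at most $7d$ edges of $J$ have exactly one end in the segment.*

**Proof of Theorem 2.** Let $\mathcal K$ have $N$ vertices, listed as $v_1,\dots,v_N$ in order of nonincreasing layer.

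*Step 1: grounding.* Put $Q$ in disjunctive form and enumerate the values of its variables. Equalities and ill-typed atoms become truth values. Every other atom becomes a demand, except for a subclass or subrelation atom with two equal arguments $u$. Since there are no loops, such an atom holds exactly when both $(u,u')$ and $(u',u)$ are met for some $u'\neq u$, and we enumerate $u'$ as well.

We obtain a family $\mathcal D$ of $|\mathcal K|^{O(|Q|)}$ demand sets, each of size at most $d=2|Q|$. The query holds if and only if the world meets all demands of some $\Delta\in\mathcal D$.

*Step 2: independent facts.* Let $\lambda=\varepsilon/(2N)$. Introduce a fact for each free link, with its given probability. Introduce a fact for each option $(v,S)$, with probability $\lambda P(v,S)$. All these facts are independent.

A *selection* consists of one option for every vertex. Let $F$ be the event that some selection of true options, together with the true free links, gives a world that satisfies $Q$.

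Consider a selection that has probability $\rho$ in $\mathcal K$. All its options are true with probability $\lambda^N\rho$. They are the only true options with probability at least $\lambda^N\rho\,(1-\lambda N)$, and these latter events are disjoint for different selections. Since the free links are independent of the options, summing over selections gives

$$(1-\varepsilon/2)\,\lambda^NP(Q)\le\Pr[F]\le\lambda^NP(Q).\tag{7}$$

*Step 3: the proof graph.* Put $K=13d+1$. The nodes are a source $s$ and all pairs $(i,\Delta)$, where $0\le i\le N$ and $\Delta$ is a set of demands involving at most $K$ vertices. The sink is $(N,\emptyset)$. Writing $\Gamma^+$ for the transitive closure of $\Gamma$, the arcs are:

- $s\to(0,\Delta)$, unlabeled, for each $\Delta\in\mathcal D$;
- $(i,\Delta)\to(i,\Delta')$, labeled by a free link $e$, whenever $\Delta\subseteq(\Delta'\cup\{e\})^+$;
- $(i-1,\Delta)\to(i,\Delta')$, labeled by an option $(v_i,S)$, whenever $\Delta\subseteq(\Delta'\cup(\{v_i\}\times S))^+$.

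This graph can be built in time $2^{O(|Q|^2)}|\mathcal K|^{O(|Q|)}$.

A path from the source to the sink reads exactly one option for each vertex. By backward induction along the path, the demands at each node are met by the links read afterwards. Acceptance therefore implies $F$.

*Step 4: frugality.* Suppose that $F$ holds. We construct an open walk from the source to the sink that repeats no label.

Fix a selection and a set $\Delta\in\mathcal D$ that witness $F$. Let $J$ be a minimal set of links of the resulting world that meets $\Delta$. Then $J$ is a union of at most $d$ paths, and layers are nonincreasing along each of them. Order the vertices of $J$ as in the cutwidth theorem. Assign each link of $J$ to one selected option or true free link that supplies it.

Read the facts in phases, one for each layer $\ell$, from the highest layer to the lowest. In phase $\ell$, read

1. the links of $J$ with both ends in layer $\ell$, all of which are free, sorted by their earlier end in the cutwidth order;
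2. the other free links of $J$ whose tail is in layer $\ell$ and that are not assigned to an option;
3. the selected options of the vertices $v_i$ in layer $\ell$, in order of $i$.

No fact is read twice. A link of $J$ counts as read once the fact to which it is assigned has been read.

Let $Z_j$ consist of the vertices that occur in $\Delta$, together with the vertices that touch both a read and an unread link of $J$ after $j$ facts. We claim that $|Z_j|\le K$.

The claim is clear for $j=0$. Suppose that the $j$th fact is read in phase $\ell$. Let $X$ be the set of links $(u,v)\in J$ with $\ell(u)\ge\ell\ge\ell(v)$ and $\ell(u)\neq\ell(v)$. Each of the paths forming $J$ contains at most two such links, so at most $4d$ vertices touch $X$.

Every read link has its tail in a layer at least $\ell$. If it is not in $X$, then it lies either inside layer $\ell$ or entirely above it. Similarly, an unread link outside $X$ lies either inside layer $\ell$ or entirely below it. So if a vertex $y$ touches a read link and an unread link but does not touch $X$, both links lie inside layer $\ell$.

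Let $x$ be the earlier end of the last link read inside layer $\ell$. The unread link at $y$ has no end before $x$, so $y$ is not before $x$. The read link at $y$ has an end that is not after $x$. Therefore either $y=x$, or $y$ is the later end of a link that crosses the cut just after $x$. There are at most $7d+1$ such vertices. In total,

$$|Z_j|\le2d+4d+7d+1=K.$$

Let $\Delta_j$ be the set of demands on $Z_j$ that are met by the links of $J$ still unread after $j$ facts. Let $\Gamma_j$ be the set of links assigned to the $j$th fact. We show that

$$\Delta_{j-1}\subseteq(\Delta_j\cup\Gamma_j)^+.\tag{8}$$

Take a path that witnesses a demand of $\Delta_{j-1}$, and remove its links in $\Gamma_j$. Each remaining nonempty segment consists of links that are still unread. Each end of such a segment either belongs to $Z_{j-1}$ or touches $\Gamma_j$. It therefore occurs in $\Delta$ or touches a read link. As it also touches an unread link, it belongs to $Z_j$. Every segment thus gives a demand in $\Delta_j$, which proves (8).

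We have $\Delta\subseteq\Delta_0$, and the last set $\Delta_j$ is empty. By (8), the sets $\Delta,\Delta_1,\Delta_2,\dots$, paired with the number of options read so far, form the required walk from $(0,\Delta)$ to the sink.

The proof graph therefore accepts exactly on $F$, and it is frugal. Apply Theorem 1 with accuracy $\varepsilon/2$ and divide the result by $\lambda^N$. By (7), the quotient approximates $P(Q)$ with relative error at most $\varepsilon$.

For the last statement of the theorem, make the vertices of the given graph classes of a single layer, and make its edges free links. Use one subclass atom for each pair with $s_j\ne t_j$. ∎

### Remaining Proofs

**Proof of Corollary 3.** Let $w$ bound the pathwidth of the minimal models. Describe databases by words that operate on $w+1$ registers. A letter either loads a new element into a register or asserts a relation on a tuple of loaded registers. Every database of pathwidth at most $w$ is described by a word that asserts each of its facts once.

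The described database is definable in the word. Its elements are the loading positions that are used in some assertion, and each assertion refers to the latest loads of its registers. The words that describe models of the query are therefore definable in monadic second-order logic. Hence they are accepted by a finite automaton (Büchi 1960).

Build a proof graph whose nodes consist of an automaton state and a partial map from the registers to elements of the input database. Arcs follow the transitions of the automaton. A loading letter gives unlabeled arcs, one for each possible element. An asserting letter gives an arc labeled by the image of the asserted fact, if that image occurs in the input. The source is the initial state with the empty map. Every accepting node has an unlabeled arc to a new sink. The graph has polynomial size.

An open source–sink path gives a homomorphism from a model into the world, so the world satisfies the query. Conversely, a satisfying world contains a minimal model. The word of that model gives an open walk without repeated labels. Theorem 1 applies. ∎

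**Proof of Corollary 4.** A *parse tree* unfolds the circuit from its output, following one input at each $\min$ gate and both inputs at each $+$ gate. The circuit computes the minimum, over all parse trees, of the sum of the leaf costs.

Using cost 0 on $\omega$ and cost 1 elsewhere shows that $\omega$ contains a member of $\mathcal F$ if and only if some parse tree has all its leaves in $\omega$. In that case, let $S\subseteq\omega$ be an inclusion-minimal member of $\mathcal F$, and use cost 1 on $S$ and cost $n+1$ elsewhere. An optimal parse tree has $|S|$ leaves, all in $S$. Its leaf set contains a member of $\mathcal F$ and so equals $S$. Hence no leaf is repeated.

Build a proof graph whose nodes are the stacks of at most $\lfloor\log_2n\rfloor+1$ gates, counting inputs as gates. An arc does one of the following to the top of the stack:

- it replaces a $\min$ gate by one of its inputs;
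- it replaces a $+$ gate by both of its inputs, in either order;
- it pops an input $c_i$, in which case the arc is labeled $i$.

The source is the stack that holds only the output gate, and the sink is the empty stack.

Every source–sink path traverses a parse tree. Conversely, a parse tree with at most $n$ leaves can be traversed within the height limit by always taking the subtree with fewer leaves first. Each postponed sibling then at least halves the number of leaves below the current gate. So the graph accepts the required event, is frugal, and has size $\sigma^{O(\log n)}$. Theorem 1 applies. ∎

**Proof of Theorem 5.** In each case we show that an FPRAS would put an NP-hard problem in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.

(a) Let $G$ be an undirected graph without isolated vertices. Connect the following gadgets in series.

- For each vertex $v$, take two parallel paths. The first reads a fact $y_v$ and a fact $x_{v,e}$ for every edge $e$ at $v$. The second reads $\deg(v)$ facts that occur nowhere else.
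- For each edge $e=uv$, take two parallel arcs, labeled $x_{u,e}$ and $x_{v,e}$.

Each fact labels at most two arcs. Suppose that the first path is taken exactly at the vertices in $S$. The least possible number of distinct labels is then $2|E(G)|+|S|$, plus the number of edges not covered by $S$. The smallest accepted set therefore has size $o=2|E(G)|+\mathrm{vc}(G)$, where $\mathrm{vc}(G)$ is the minimum size of a vertex cover.

Give each of the $n$ facts probability $p=2^{-n-2}$. The acceptance probability lies between $p^o$ and $2^np^o=p^{o-1}/4$. An estimate with relative error $1/2$ determines $o$, and hence $\mathrm{vc}(G)$.

(b) Given a directed graph and four distinct vertices, it is NP-complete to decide whether there are vertex-disjoint paths from $\mathtt A$ to $\mathtt B$ and from $\mathtt C$ to $\mathtt D$ (Fortune, Hopcroft, and Wyllie 1980). Delete all loops and all edges leaving $\mathtt B$ or $\mathtt D$. Make the vertices classes of one layer, and let each class choose one out-neighbor uniformly, if it has any.

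In any world, two paths that meet continue together to the same sink. Paths that end at $\mathtt B$ and at $\mathtt D$ are therefore disjoint. Conversely, any two disjoint paths occur together with positive probability. The query thus has positive probability exactly on the yes-instances, and an FPRAS would decide this. ∎
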